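\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\e}{\varepsilon}
\newcommand{\ub}{\mathbf{e}}
\DeclareMathOperator{\Reg}{Regret}
\DeclareMathOperator{\vol}{vol}

\title{Logistic Regression Regret: Who Needs a Grid?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the regret lower bounds of \citet{shamir20} for online logistic regression under $L_1$, $L_2$ and $L_\infty$ constraints. It covers all seven regions of that theorem, with their constants and their dependence on the radius $B$. The proof combines one Gaussian integral with a binary search. It uses no information inequality, large deviation bound, estimate of binomial sums or count of grid points. All seven regions follow from a single finite-horizon inequality: over $T$ rounds, a $d$-dimensional cube of comparators with side $r$ forces regret $\frac d2\log(r^2T/d)-\log^+r-8d$, provided that $T\ge 2d\max\{1,\log_2r\}$. This inequality is stronger than the theorem requires. After a rotation, it also removes the $\frac d2\log d$ gap between Shamir's lower and upper bounds for $L_1$ and $L_2$.
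\end{abstract}

\section{Introduction}
\label{sec:intro}

In online logistic regression, an algorithm sees a vector of $d$ features in each of $T$ rounds and assigns probabilities to two possible \emph{labels}. It then pays the logarithmic loss on the label that occurs. Its \emph{regret} is its total loss minus that of the best \emph{comparator}, a fixed logistic model whose parameter has norm at most $B$.

For fixed $d$ and $B$, universal compression suggests that each parameter costs $\frac12\log T$. The main theorem of \citet[Theorem~3]{shamir20} gives lower bounds of this type when $d$ and $B$ may grow with $T$. Its proof builds a grid of parameters and shows that the true grid point can be identified from random labels. We show that identification is unnecessary. A curved loss makes the likelihood narrow for \emph{every} label sequence, and this alone forces regret.

{\bf Paper Outline:} Section~\ref{sec:contrib} summarizes the results, and Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:def} fixes notation. Section~\ref{sec:methods} states our two tools, and Section~\ref{sec:lb} states the lower bounds. Section~\ref{sec:ub} shows that two conditions left implicit in the original statement cannot be dropped. Appendices~\ref{ap:lemmas} and~\ref{ap:main} contain the whole proof of the main theorem. The other appendices concern side results.

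\section{Summary of Contributions and Methods}
\label{sec:contrib}

Features are bounded in $L_\infty$, and comparators lie in an $L_\rho$ ball of radius $B$, where $\rho\in\{1,2,\infty\}$. We provide:
\begin{itemize}
\item A self-contained proof of Shamir's theorem (Theorem~\ref{th:main}) that treats the three norms together.
\item An explicit finite-horizon bound (Theorem~\ref{th:cube}). In all coordinates but one, it has $B^2$ inside the logarithm, where the original has at most $B/\log T$.
\item Lower bounds for $L_1$ and $L_2$ with the same leading terms as Shamir's upper bounds (Corollary~\ref{cor:rot}).
\end{itemize}

The adversary works in two phases. A binary search first selects a region of comparators, on which suitable examples have dot products in $[0,2]$. These examples are then repeated, which makes the loss strongly convex on the region. For small radii the first phase is skipped. Table~\ref{tab:comp} compares this argument with the original one.

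\begin{table}[h]
\centering\small
\caption{Steps of the original proof and their replacements}
\label{tab:comp}
\begin{tabular}{p{7.6cm}p{7cm}}
\toprule
\citet{shamir20} & This paper\\
\midrule
Redundancy-capacity theorem and Fano's inequality & One distribution cannot exceed another everywhere\\[2pt]
Grid spacing, method of types and union bounds & One Gaussian integral\\[2pt]
Shifted subgrids for a large radius & Binary search and a geometric series\\[2pt]
Grid counts and an optimization for each norm & One inscribed cube\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
\label{sec:related}

Logarithmic upper bounds for Bayesian mixtures are due to \citet{kakade05}, with extensions by \citet{foster18} and \citet{shamir20}. Shamir's lower bounds rest on the redundancy-capacity theorem \citep{davisson73}.

The simplest alternative proof we know is that of \citet[Theorem~5]{wu22}. By estimating the sum of maximized likelihoods of \citet{shtarkov87}, they obtain $\frac d2\log(T/d^{1+2/\rho})-O(d)$ for unit balls and a general class of link functions. This recovers Shamir's bounds for $1\le B\le T^{o(1)}$. It does not give the dependence on the radius, which is of first order when $B$ is a power of $T$. Here the unit-ball bound needs only Lemma~\ref{l:curv} and one substitution, and no sum over labels is estimated.

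Other work computes finer asymptotics when the features are known in advance. \citet{jacquet21} treat categorical features. \citet{drmota26a} and \citet{chardon26} treat very large or unconstrained parameters. \citet{drmota26b} use Fourier analysis to find the dependence on the radius for random features in fixed dimension. For a related stochastic model, \citet{aggarwal26} derives lower bounds from the van Trees inequality.

Both of our tools have precedents. Applying Laplace's method to a mixture is the classical route to asymptotic redundancy and minimax regret \citep{clarke90,takeuchi24}. Lemma~\ref{l:curv} is a one-sided form of that computation, in which strong convexity removes the error terms. For Gaussian models, the finite-sample relation between regret and volume is developed by \citet{mourtada23}. The binary search adversary is standard in the theory of mistake bounds \citep{littlestone88}. Through a reduction to classification with a margin, \citet{foster18} already obtained a logistic lower bound of order $d\log(B/(\sqrt d\log T))$ for large $B$. The device of using one coordinate to shift the others is Shamir's. Our contribution is to combine these ideas so that the two costs add with the right constants. None of the cited results is used in our proofs.

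\section{Problem Formulation, Notation and Definitions}
\label{sec:def}

Logarithms are natural unless marked, $\log^+r=\max\{0,\log r\}$, and $\ub_1,\dots,\ub_d$ is the standard basis. A sequence $S_T=\{(x_t,y_t)\}_{t=1}^T$ consists of examples $x_t\in[-1,1]^d$ and labels $y_t\in\{-1,1\}$. An algorithm $\A$ maps $(S_{t-1},x_t)$ to a distribution $\A(S_{t-1},x_t,\cdot)$ on the labels. The losses of $\A$ and of a parameter $\theta\in\mathbb R^d$ are
\[
 L(\A,S_T)=-\sum_{t=1}^T\log\A(S_{t-1},x_t,y_t),\qquad
 L(\theta,S_T)=\sum_{t=1}^T\log\bigl(1+e^{-y_tx_t^\top\theta}\bigr).
\]
With $\Theta=\{\theta:\|\theta\|_\rho\le B\}$, define
\[
 \Reg(\A,S_T,\theta)=L(\A,S_T)-L(\theta,S_T),\qquad
 \Reg(\A,S_T)=\sup_{\theta\in\Theta}\Reg(\A,S_T,\theta).
\]
For either label $y$, the curvature of the loss satisfies
\begin{equation}
\label{eq:curv}
 \frac{\partial^2}{\partial z^2}\log(1+e^{-yz})=\frac1{2+e^z+e^{-z}}\ge\frac1{10}
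 \qquad\text{for }|z|\le2.
\end{equation}

In each round, some label receives probability at most $1/2$ from $\A$. We call such a label \emph{unlikely}. It costs $\A$ at least $\log2$. A sequence can be padded to any greater length without decreasing the regret, by appending examples $x=0$ with unlikely labels. Likewise, a bound in dimension $m\le d$ holds in dimension $d$, by setting the other coordinates to zero.

\section{Useful Methods}
\label{sec:methods}

\subsection{Regret from Curvature}

The first tool bounds regret by the logarithm of a ratio of volumes: that of a parameter box to that of a likelihood peak.

\begin{lemma}
\label{l:curv}
Fix examples $x_1,\dots,x_N$, a compact box $W\subset\mathbb R^m$ of positive volume, and an affine map $w\mapsto\theta(w)\in\mathbb R^d$. Suppose that, for all labels, the Hessian of $w\mapsto L(\theta(w),S_N)$ is at least $\lambda I$ on $W$, where $\lambda>0$. Then for every $\A$ there are labels and a point $\hat w\in W$ with
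\[
 \Reg(\A,S_N,\theta(\hat w))\ge\log\vol(W)+\frac m2\log\frac{\lambda}{2\pi}.
\]
\end{lemma}

\subsection{Regret from Binary Search}

The logistic loss is nearly flat at large dot products, so a large radius calls for shifted examples. Let $K=2^k$ for an integer $k\ge0$, and let $W_0=[0,1]^{d-1}\times[1,2]$. For $a\in\{0,\dots,K-1\}^{d-1}$ and $w\in W_0$, define
\[
 \theta^a(w)=(a_1w_d+w_1,\ \dots,\ a_{d-1}w_d+w_{d-1},\ Kw_d)\in[0,2K]^d .
\]
For $i<d$ and $0\le j<K$, the example $x(i,j)=\ub_i-(j/K)\ub_d$ satisfies
\begin{equation}
\label{eq:dot}
 x(i,j)^\top\theta^a(w)=(a_i-j)w_d+w_i .
\end{equation}
In effect, it asks whether $a_i\ge j$.

\begin{lemma}
\label{l:search}
For every $\A$ there are a vector $a$ and a sequence $S$ of $(d-1)k$ rounds such that
\[
 \Reg(\A,S,\theta^a(w))\ge(d-1)(\log K-3.2)\qquad\text{for all }w\in W_0 .
\]
\end{lemma}

Since this holds for all $w$, Lemma~\ref{l:curv} is free to choose $w$ afterwards. Both lemmas are proved in Appendix~\ref{ap:lemmas}.

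\section{Regret Lower Bounds}
\label{sec:lb}

Shamir's bounds depend on the radius through
\[
 \gamma=\min\left\{\frac B{\log T},\ \max\Bigl\{1,\frac{T^{1-\e}}d\Bigr\}\right\}.
\]
To state them for all norms at once, let $\alpha=1+2/\rho$ and $D=(c\gamma T^{1-\e})^{1/\alpha}/e$, with $c$ as follows:
\[
\begin{array}{cccc}
\toprule
 \rho&\alpha&c&D\\
\midrule
 \infty&1&4&4\gamma T^{1-\e}/e\\
 2&2&2\pi e&(2\pi\gamma T^{1-\e}/e)^{1/2}\\
 1&3&4e^2&(4\gamma T^{1-\e}/e)^{1/3}\\
\bottomrule
\end{array}
\]

\begin{theorem}[\citealp{shamir20}, Theorem 3]
\label{th:main}
Fix $\e>0$ and let $T\to\infty$, where $d$ and $B\ge T^{-o(1)}$ may depend on $T$. Every algorithm $\A$ has a sequence $S_T$ on which
\[
 \Reg(\A,S_T)\ge(1-o(1))\cdot
 \left\{\begin{array}{lll}
 \frac d2\log\frac Td&\text{if }d=O(1),&\quad\mathrm{(a)}\\[4pt]
 \frac d2\log\frac{c\gamma T}{d^{\alpha}}&\text{if }d<D,&\quad\mathrm{(b)}\\[4pt]
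 \frac\alpha2D&\text{if }d\ge D.&\quad\mathrm{(c)}
 \end{array}\right.
\]
For $d=1$, line \textup{(b)} is asserted when $\gamma=T^{o(1)}$.
\end{theorem}

Line (a) is the first region of the original statement. Lines (b) and (c), for the three norms, are the other six.

We have made two conditions explicit: the radius is not polynomially small, and line (b) is not used with $d=1$ and polynomially large $\gamma$. Both are implicit in the original proof, which treats $\gamma$ as a positive integer and obtains the factor $\gamma$ from only $d-1$ coordinates. Section~\ref{sec:ub} shows that the statement is false if either condition is dropped.

We deduce Theorem~\ref{th:main} from a single inequality.

\begin{theorem}
\label{th:cube}
Let $r>0$ and $T\ge2d\max\{1,\log_2r\}$. For every $\A$ there are a sequence $S_T$, with all $\|x_t\|_1\le2$, and a comparator $\theta^*\in[0,r]^d$ such that
\[
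 \Reg(\A,S_T,\theta^*)\ge\frac d2\log\frac{r^2T}d-\log^+r-8d .
\]
\end{theorem}

For large $r$, the search contributes $(d-1)\log r$ and the curvature contributes $\frac d2\log(T/d)$. The $L_\rho$ ball contains the cube of side $Bd^{-1/\rho}$, which explains the exponent $\alpha$. When $d\ge D$, we use only $\lceil D\rceil$ coordinates. Appendix~\ref{ap:main} proves both theorems.

The search chooses examples in response to the algorithm, as Theorem~\ref{th:main} allows. With examples fixed in advance, Lemma~\ref{l:curv} alone recovers the basic estimate of the original construction. Take $\theta(w)=(w,K)$ with $w\in[0,K]^{d-1}$, and present each $x(i,j)$ exactly $n$ times, so that $T=(d-1)Kn$. The dot products are $w_i-j$, and for each $i$ one of them lies in $[0,1]$. Hence $\lambda=n/10$ is admissible, and the regret is at least $\frac{d-1}2\log\frac{KT}{20\pi(d-1)}$.

The examples in Theorem~\ref{th:cube} have small $L_1$ norm, so they can be rotated and then enlarged. This gives the following, proved in Appendix~\ref{ap:rot}.

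\begin{corollary}
\label{cor:rot}
Let $\rho\in\{1,2\}$ and $T\ge2d\max\{1,\log_2B\}$. For every $\A$ there is a sequence $S_T$ with
\[
 \Reg(\A,S_T)\ge\frac d2\log\frac{B^2T}{d^{2/\rho}}-\log^+B-10d .
\]
\end{corollary}

When $B^2T/d^{2/\rho}\to\infty$, the first term is also the leading term of the upper bounds of \citet[Theorem~4]{shamir20}.

\section{A Regret Upper Bound in One Dimension}
\label{sec:ub}

The next bound justifies the two conditions in Theorem~\ref{th:main}. It is not used in the proof of that theorem.

\begin{proposition}
\label{p:one}
For $d=1$, some Bayesian mixture has regret at most $1+\log\bigl(3+4\sqrt T\log(1+B)\bigr)$ on every sequence.
\end{proposition}

For $B=T^{-\delta}$ with $0<\delta\le\frac12$, the bound is $(\frac12-\delta)\log T+O(1)$, which is below both (a) and (b). For $B=T^\delta\log T$ with $0<\delta\le1-\e$, it is $(\frac12+o(1))\log T$, whereas (b) would give $\frac{1+\delta}2\log T$. The proof is in Appendix~\ref{ap:one}.

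\section{Conclusions}

Shamir's lower bounds follow from two elementary costs. Locating a coordinate to within a constant costs the logarithm of its range, and observing it $n$ more times costs $\frac12\log n$. Adding these costs on a cube gives all seven regions and improves the dependence on the radius. For $L_1$ and $L_2$, a rotation then gives the leading terms of the Bayesian upper bounds. Our bounds still leave a gap of $\frac d2\log d$ for $L_\infty$.

\appendix

\section{Proof of Lemmas~\ref{l:curv} and~\ref{l:search}}
\label{ap:lemmas}

\begin{proof}[Proof of Lemma~\ref{l:curv}]
Both $e^{-L(\A,S_N)}$ and the average of $e^{-L(\theta(w),S_N)}$ over $W$ are probability distributions on label sequences. Choose labels at which the first does not exceed the second. Let $\hat w$ minimize $f(w)=L(\theta(w),S_N)$ over $W$. Optimality gives $\nabla f(\hat w)^\top(w-\hat w)\ge0$ on $W$, so $f(w)\ge f(\hat w)+\frac\lambda2\|w-\hat w\|_2^2$ there. Therefore
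\[
 e^{-L(\A,S_N)}
 \le\frac1{\vol(W)}\int_We^{-f(w)}\,dw
 \le\frac{e^{-f(\hat w)}}{\vol(W)}\Bigl(\frac{2\pi}\lambda\Bigr)^{m/2}.
\]
Take logarithms.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:search}]
Treat each $i<d$ in turn, starting from the candidates $0,\dots,K-1$ for $a_i$. Present $x(i,j)$, where $j$ is the least candidate in the upper half, and give it an unlikely label. Keep the upper half if the label is $1$, and the lower half otherwise. After $k$ rounds one candidate $a_i$ remains, and $\A$ has lost at least $\log K$.

The queried values of $j$ are distinct, and the label is $1$ exactly when $j\le a_i$. By \eqref{eq:dot}, for every $w\in W_0$,
\[
 y\,x(i,j)^\top\theta^a(w)\ge
 \begin{cases}a_i-j,&j\le a_i,\\ j-a_i-1,&j>a_i.\end{cases}
\]
Each integer $s\ge0$ appears on the right at most twice. Since $\log(1+e^{-s})\le e^{-s}$, the comparator loses at most $2\sum_{s\ge0}e^{-s}<3.2$ in these rounds. Sum over $i$.
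\end{proof}

\section{Proof of Theorems~\ref{th:main} and~\ref{th:cube}}
\label{ap:main}

\begin{proof}[Proof of Theorem~\ref{th:cube}]
By padding, it suffices to use at most $T$ rounds. Let $n=\lfloor T/(2d)\rfloor\ge T/(4d)$. Since $80\pi<e^6$,
\begin{equation}
\label{eq:n}
 \frac d2\log\frac n{20\pi}\ge\frac d2\log\frac Td-3d .
\end{equation}

Suppose $r\le2$. Present each $\ub_i$ exactly $n$ times, and take $\theta(w)=w$ on $W=[0,r]^d$. The Hessian is diagonal, with entries at least $n/10$ by \eqref{eq:curv}. Lemma~\ref{l:curv} and \eqref{eq:n} give regret at least $d\log r+\frac d2\log(T/d)-3d$, as required.

Suppose $r>2$. Choose $K=2^k$ with $r/4<K\le r/2$. Then $k\le n$, and every $\theta^a(w)$ lies in $[0,r]^d$. Play the sequence of Lemma~\ref{l:search}, which fixes $a$. Next present each of
\[
 x(1,a_1),\ \dots,\ x(d-1,a_{d-1}),\ \ub_d/K
\]
exactly $n$ times, for a total of at most $2dn\le T$ rounds. The dot products of these examples with $\theta^a(w)$ are $w_1,\dots,w_d\in[0,2]$, so the Hessian in $w$ is again at least $(n/10)I$. Apply Lemma~\ref{l:curv} on $W_0$, which has volume $1$, to the continuation of $\A$ after the search. For the resulting comparator $\theta^*=\theta^a(\hat w)$, the regrets of the two phases add up to at least
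\[
 (d-1)(\log K-3.2)+\frac d2\log\frac Td-3d
 \ \ge\ (d-1)\log r+\frac d2\log\frac Td-8d ,
\]
where we used $\log K>\log r-1.4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
For (a), apply Theorem~\ref{th:cube} with $r=\min\{1,B\}/d$. The cube lies in $\Theta$, and $|\log r|=o(\log T)$. This also proves (b) for $d=1$ and $\gamma=T^{o(1)}$. If $\e\ge1$, then $\gamma\le1$ and $D<2$, so (b) and (c) follow from (a) applied to one coordinate.

Now let $\e<1$. Since $\gamma\ge T^{-o(1)}$, we have $D\to\infty$, and only $d\ge2$ remains. Put
\[
 m=\min\{d,\lceil D\rceil\}\ge2,\qquad r=\min\{B,T\}\,m^{-1/\rho}.
\]
Either $d\le T^{1-\e}$ or $\gamma\le1$, and in both cases $m=O(T^{1-\e})$. As $r\le T$, Theorem~\ref{th:cube} applies in dimension $m$ for large $T$. Its cube, extended by zeros, lies in $\Theta$. Using first $m\ge2$ and then $\gamma\le\min\{B,T\}$, we get
\[
 m\log r-\log^+r\ \ge\ \frac m2\log\min\{r,r^2\}\ \ge\ \frac m2\log\frac{\gamma\min\{1,B\}}{m^{2/\rho}} .
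\]
Theorem~\ref{th:cube} thus gives
\[
 \Reg(\A,S_T)\ge\frac m2\bigl(\Lambda-o(\log T)\bigr),
 \qquad\text{where }\Lambda=\log\frac{c\gamma T}{m^\alpha}.
\]
Since $m^\alpha\le(eD)^\alpha=c\gamma T^{1-\e}$, we have $\Lambda\ge\e\log T$. The regret is therefore at least $(1-o(1))\,m\Lambda/2$. If $d<D$, then $m=d$, which is (b). If $d\ge D$, then $m\ge D$ and eventually $\Lambda\ge\alpha$, which gives (c).
\end{proof}

\section{Proof of Corollary~\ref{cor:rot}}
\label{ap:rot}

\begin{proof}
The Hartley matrix $U_{jk}=d^{-1/2}\bigl(\cos\frac{2\pi jk}d+\sin\frac{2\pi jk}d\bigr)$, $0\le j,k<d$, is orthogonal, and its entries have modulus at most $\sqrt{2/d}$. Put $x'=\sqrt{d/8}\,Ux$ and $\theta'=\sqrt{8/d}\,U\theta$, which preserves dot products. If $\|x\|_1\le2$, then $\|x'\|_\infty\le1$. If $\theta\in[0,r]^d$, then $\|\theta'\|_2\le\sqrt8\,r$ and $\|\theta'\|_1\le\sqrt{8d}\,r$. Apply Theorem~\ref{th:cube} with $r=Bd^{1/2-1/\rho}/\sqrt8\le B$ to the algorithm that passes $x'_t$ to $\A$. The claim follows because $8+\frac12\log8<10$.
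\end{proof}

\section{Proof of Proposition~\ref{p:one}}
\label{ap:one}

\begin{proof}
Let $G$ consist of $\pm B$ and those points $\pm((1+T^{-1/2})^j-1)$, $j=0,1,\dots$, that lie in $[-B,B]$. Then $|G|\le3+4\sqrt T\log(1+B)$. The uniform mixture over $G$ loses at most $\log|G|$ more than the best point of $G$.

Let $\theta^*$ minimize $f(\theta)=L(\theta,S_T)$ on $[-B,B]$. If $\theta^*\in G$, we are done. Otherwise $f'(\theta^*)=0$, and the neighbor $g\in G$ of $\theta^*$ on the side of $0$ satisfies $|g-\theta^*|\le(1+|g|)/\sqrt T$. Note that $(1+z)^2e^{-z}\le2$ for $z\ge0$, and that $|x_t|(1+|\theta|)\le1+|x_t\theta|$. For $\theta$ between $g$ and $\theta^*$, it follows that
\[
 f''(\theta)\le\sum_{t=1}^Tx_t^2e^{-|x_t\theta|}\le\frac{2T}{(1+|\theta|)^2}\le\frac{2T}{(1+|g|)^2}.
\]
Taylor's formula now gives $f(g)\le f(\theta^*)+1$.
\end{proof}

\end{document}
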